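# Consistent Learning for Dynamic Bidding in Truckload Markets: a Short Proof for the Contextual Knowledge Gradient Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A freight broker learns how shippers and carriers respond to prices only by quoting a price and recording who accepts. Wang, Nascimento and Powell proposed a contextual knowledge gradient policy for this problem. Their main theorem states that, with finitely many randomly generated contexts, the posterior concentrates on the true response model. We prove this theorem from one identity for the square root of the posterior odds, followed by a geometric series. The proof needs no martingale convergence theorem, no concentration inequality and no property of the knowledge gradient. It therefore covers every bidding policy, and it gives an exponential rate. We also make precise what the randomness of the contexts must supply, and give a necessary and sufficient condition for the knowledge gradient policy to be consistent.

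## 1. Introduction

Much truckload freight is priced one load at a time. A broker names a price, and the load moves only if both a shipper and a carrier agree to it. Because the quotes are also the broker's only experiments, a broker who settles on prices at which two market models make the same prediction may never find out which is right.

### 1.1. Learning from Randomly Generated Loads

Wang, Nascimento and Powell (2018), hereafter WNP, study a broker who holds a prior over finitely many logistic response models and bids by a knowledge gradient (KG) rule. Their Theorem 1 asserts that when there are finitely many randomly generated load types, or *contexts*, the posterior probability of the true model tends to one.

Their argument has several stages. Martingale convergence produces a limiting belief. An analysis of the KG rule then identifies the *confounding beliefs*, at which learning stops, and random contexts are used to exclude them. Finally, a lower bound on the movement of the posterior in one update contradicts convergence to an undecided limit. The version of WNP that we consulted refers to an appendix that it does not include, so we take this outline, and the hypotheses of the theorem, from their Sections 3 and 4.2.

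We show that one calculation can replace these stages. Each observation multiplies the square root of the odds on a false model by a factor whose mean is at most one. The mean is strictly below one whenever the two models predict different responses. Random contexts make this loss uniform over the bids, so the expectation decays geometrically however the bids are chosen.

### 1.2. Our Contribution

We obtain three results. 1) We give a short direct proof of the convergence theorem, valid for all policies and with an explicit rate (Theorem 1). 2) We state the randomness hypothesis precisely and verify it from primitive conditions (Proposition 2). An example shows that random arrival order alone is insufficient (Proposition 1). 3) With the same identity, we characterize when the KG policy is consistent (Theorem 2). The proof of Theorem 1 uses none of the other results.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the results, with the main proof in Section 4.4. Section 5 concludes.

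## 2. Literature Review

Three bodies of work bear on the argument.

### 2.1. Incomplete Learning in Revenue Management

McLennan (1984) shows that a Bayesian seller may never learn its demand curve, and Easley and Kiefer (1988) describe the possible limiting beliefs of a Bayesian controller. The closest antecedent of WNP's theorem is Harrison, Keskin and Zeevi (2012). For two demand models and no contexts, they study confounding beliefs and prove exponential convergence for policies that keep the two predicted demands apart. Tehrani, Zhai and Zhao (2012) treat finitely many models through the log-likelihood ratio, using its Kullback–Leibler drift and Hoeffding's inequality. Working with the square root removes the need for separate drift and deviation estimates.

### 2.2. Knowledge Gradient and Contextual Bandits

Frazier, Powell and Dayanik (2008) analyze the KG policy for ranking and selection, and He and Powell (2016) prove consistency for a context-free version with a discrete prior. Bastani, Bayati and Khosravi (2021) show that diverse contexts can substitute for exploration. Slivkins, Xu and Zuo (2025) characterize when a greedy algorithm has sublinear regret over a finite model class, and find that under their condition any algorithm meeting a mild requirement succeeds. Our theorems are in the same spirit, but concern identification of the model.

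### 2.3. Square Roots of Likelihood Ratios

The device we use is classical. The expected square root of a likelihood ratio, known as the Hellinger or Bhattacharyya affinity, underlies Kakutani's (1948) theorem on product measures and the standard bound on testing error (Kailath 1967). Walker (2004) builds proofs of Bayesian consistency on it. Our contribution is to observe that it makes any analysis of the policy unnecessary in WNP's theorem.

## 3. Model of Contextual Bidding

Load $n=0,1,\dots$ arrives with a context $b^n$ from a finite set $\mathcal B$. The broker quotes a bid $p^n\in\mathcal P$ and observes the carrier's and shipper's responses $y^{n+1}\in\{-1,1\}^2$. As in WNP, $\mathcal P$ is a finite grid in an interval $[l,u]$. Where we say so, $\mathcal P$ may be the whole interval, and the covariates below are then assumed continuous in $p$.

There are $K\ge2$ fixed candidates $\theta_k=(\alpha_k,\beta_k)$. Given covariate vectors $x^c(b,p)$ and $x^s(b,p)$, candidate $k$ assigns to the response $y=(y^c,y^s)$ the probability

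$$
\ell_k(y\mid b,p)=\sigma\big(y^c\,\alpha_k^Tx^c(b,p)\big)\,\sigma\big(y^s\,\beta_k^Tx^s(b,p)\big),\qquad \sigma(h)=\frac1{1+e^{-h}}.
$$

The belief $q^n=(q_1^n,\dots,q_K^n)$ follows Bayes' rule,

$$
q_k^{n+1}\propto q_k^n\,\ell_k(y^{n+1}\mid b^n,p^n).\tag{1}
$$

Throughout, candidate $i$ is the truth and $q_i^0>0$, so that $q_i^n>0$ for all $n$. We call the other candidates *rivals*.

A policy may use the current context, the entire past and independent randomization. Let $\mathcal G^n$ be the $\sigma$-algebra of everything that has happened up to and including the choice of $p^n$. Under the measure $\mathbb P_i^\pi$ induced by a policy $\pi$, the conditional law of $y^{n+1}$ given $\mathcal G^n$ is $\ell_i(\cdot\mid b^n,p^n)$. We write $\mathbb E$ for expectation under this measure. The policy is *consistent* if $q_i^n\to1$ almost surely, which forces $q_j^n\to0$ for every rival $j$.

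## 4. Bidding Policy: Consistency of the Knowledge Gradient

We first recall the policy and show how it can fail to learn. We then state the hypothesis on the contexts and prove the theorem.

### 4.1. The Knowledge Gradient Rule

Let $r_k(b,p)=p\,\ell_k((1,1)\mid b,p)$ be the expected revenue under candidate $k$. At belief $q$, the knowledge gradient of the bid $p$ is

$$
\nu(q,b,p)=\sum_y\max_{p'\in\mathcal P}\sum_kq_k\,\ell_k(y\mid b,p)\,r_k(b,p')-\max_{p'\in\mathcal P}\sum_kq_k\,r_k(b,p').\tag{2}
$$

The KG policy quotes a bid that maximizes the *score* $\sum_kq_kr_k(b,p)+\tau\nu(q,b,p)$, where $\tau\ge0$ is the weight placed on information.

### 4.2. Uninstructive Bids and Incomplete Learning

The gap between a rival $j$ and the truth is

$$
g_j(b,p)=\Big((\alpha_j-\alpha_i)^Tx^c(b,p),\ (\beta_j-\beta_i)^Tx^s(b,p)\Big)\in\mathbb R^2.
$$

Since $\sigma$ is injective, $\ell_j(\cdot\mid b,p)=\ell_i(\cdot\mid b,p)$ exactly when $g_j(b,p)=0$.

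**Definition 1.** A bid $p$ is *uninstructive* for $j$ in context $b$ if $g_j(b,p)=0$, and *instructive* otherwise. A context *separates* $j$ if every bid in $\mathcal P$ is instructive for $j$ in that context.

It is not enough that each bid be instructive in some context. The broker sees the context before bidding, and may choose an uninstructive bid every time.

**Proposition 1 (Incomplete Learning with Contexts).** *Let $K=2$, let contexts and bids be positive numbers, and suppose that under candidate $k\in\{1,2\}$ the carrier and the shipper accept with respective probabilities*

$$
\sigma\big(k(bp-1)\big)\quad\text{and}\quad\sigma\big(-(k+2)(bp-1)\big).
$$

*If $1/b\in\mathcal P$ for every $b\in\mathcal B$, then under the KG policy $q^n=q^0$ for all $n$, for every prior and every $\tau\ge0$.*

*Proof.* As a function of $t=bp$, $\log r_k$ is strictly concave, and its derivative at $t=1$ is $1+k/2-(k+2)/2=0$. Hence $1/b$ is the unique best bid under both candidates. Every maximum in (2) is therefore attained at $p'=1/b$, and summing over $y$ gives $\nu=0$. The KG policy thus bids $1/b$, which is uninstructive. ∎

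For $\mathcal B=\{1,2\}$ and $\mathcal P=\{1/2,1\}$, each bid is instructive in one context, yet nothing is learned even if the loads arrive by fair coin tosses. For $\mathcal P=[1/2,1]$, nothing is learned however the contexts are drawn from $[1,2]$.

### 4.3. Randomly Generated Contexts

WNP do not formally define "randomly generated." Their discussion supposes that the bids and contexts are finite in number, that each bid distinguishes the candidates in some context, and that a random context avoids coincidences of measure zero. Condition (A) formalizes this setting. Condition (B) covers the other natural reading, in which the contexts are given and only their order is random.

**(A) Random attributes.** The grid $\mathcal P$ is finite, and the finitely many members of $\mathcal B$ are drawn at random before bidding starts. For each member $b$, each bid $p$ and each rival $j$, the event $g_j(b,p)=0$ has probability zero. Loads then arrive from $\mathcal B$ in any order.

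**(B) Random arrivals.** Each $b^n$ is drawn independently of the past from a distribution $\mu$ with full support on $\mathcal B$, and each rival is separated by at least one context. Here $\mathcal P$ may be a grid or the whole interval.

Proposition 1 shows that neither the finite grid in (A) nor the separation in (B) can simply be dropped. The next proposition shows that the conditions hold generically. Its first part derives (A) from WNP's premise that each bid is instructive somewhere.

**Proposition 2 (Genericity).**

*(i) Suppose that $\mathcal P$ is finite, each member of $\mathcal B$ is drawn from a density on $\mathbb R^d$, and the covariates are polynomials in $b$. If for each bid $p$ and rival $j$ some $b\in\mathbb R^d$ has $g_j(b,p)\ne0$, then (A) holds.*

*(ii) Let $\mathcal B$ be any finite set. Suppose that both logistic models have an intercept and that the covariates are affine in $p$. Then for Lebesgue-almost every $(\theta_1,\dots,\theta_K)$, every context separates every rival, even when $\mathcal P=[l,u]$.*

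*Proof.* (i) One coordinate of $g_j(\cdot,p)$ is a nonzero polynomial, so its zero set is Lebesgue-null.

(ii) Fix $b$ and $j$, and let $\delta\in\mathbb R^2$ be the pair of intercepts of $\theta_j$. Then $g_j(b,p)=\delta+v+pw$, where $v,w\in\mathbb R^2$ depend only on the other coefficients. The values of $\delta$ for which this vanishes at some $p$ lie on a line, which is null in $\mathbb R^2$. Apply Fubini's theorem and take the union over the finitely many pairs $(b,j)$. ∎

Part (ii) allows purely categorical contexts, and it applies to the specification in WNP's case study.

### 4.4. The Convergence Theorem

Under (A), the following statement holds for almost every draw of $\mathcal B$, with probabilities taken conditionally on that draw.

**Theorem 1 (Asymptotic Convergence).** *Assume (A) or (B). There is a constant $\rho<1$ such that, for every policy and every $n$,*

$$
\mathbb E\,[1-q_i^n]\le\rho^n\sum_{j\ne i}\sqrt{q_j^0/q_i^0}.\tag{3}
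$$

*Moreover, $q_i^n\to1$ and $q_j^n\to0$ for all $j\ne i$, $\mathbb P_i^\pi$-almost surely. In particular, the KG policy is consistent.*

*Proof.* Fix a rival $j$. Abbreviate $\ell_k(y\mid b,p)$ to $\ell_k(y)$, and put

$$
Z_j^n=\sqrt{q_j^n/q_i^n},\qquad
A_j(b,p)=\sum_y\sqrt{\ell_i(y)\ell_j(y)}=1-\frac12\sum_y\Big(\sqrt{\ell_i(y)}-\sqrt{\ell_j(y)}\Big)^2.
$$

Thus $A_j\le1$, with equality exactly at uninstructive bids. The normalizing constant in (1) cancels from the odds, so

$$
\mathbb E\big[Z_j^{n+1}\mid\mathcal G^n\big]=Z_j^n\sum_y\ell_i(y)\sqrt{\frac{\ell_j(y)}{\ell_i(y)}}=Z_j^n\,A_j(b^n,p^n).\tag{4}
$$

Let $a_j(b)=\max_{p\in\mathcal P}A_j(b,p)$, which is less than one when $b$ separates $j$.

- Under (A), almost surely none of the finitely many null events $g_j(b,p)=0$ occurs, so every context separates $j$. Take $\rho_j=\max_{b\in\mathcal B}a_j(b)$.
- Under (B), some context separates $j$, and $b^n$ is independent of $Z_j^n$. Take $\rho_j=\sum_b\mu(b)a_j(b)$.

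In both cases $\rho_j<1$, and (4) gives

$$
\mathbb EZ_j^{n+1}\le\mathbb E\big[Z_j^n\,a_j(b^n)\big]\le\rho_j\,\mathbb EZ_j^n .
$$

Since $q_j^n\le\sqrt{q_j^n}\le Z_j^n$, we get $\mathbb Eq_j^n\le\rho_j^nZ_j^0$. Summing over $j$ proves (3) with $\rho=\max_j\rho_j$. Summing (3) over $n$ shows that the nonnegative series $\sum_n(1-q_i^n)$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero. ∎

For the uniform prior, the bound in (3) is $(K-1)\rho^n$. Because $\rho$ does not depend on the policy, the bound holds for every tie-breaking rule and every schedule of weights, including the choice $\tau=N-n$ for a horizon $N$.

### 4.5. The Exact Condition for the Knowledge Gradient Policy

If no context separates a rival $j$ with $q_j^0>0$, some policy holds $q_j^n/q_i^n$ fixed forever. Separation is thus necessary for a theorem about all policies. The KG policy might still learn in such an instance, by happening to avoid the uninstructive bids. Identity (4) also determines when it does.

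**Definition 2.** A belief $q$ with $0<q_i<1$ is *confounding* if, in every context $b\in\mathcal B$, some maximizer of the KG score at $q$ is uninstructive for all rivals $j$ with $q_j>0$.

**Theorem 2 (Characterization of Consistency).** *Fix $\tau\ge0$, and let $\mathcal P$ be a grid or the whole interval. Suppose that almost surely every context in $\mathcal B$ arrives infinitely often. The KG policy is consistent for every prior with $q_i^0>0$ and every tie-breaking rule if and only if there is no confounding belief.*

The proof is in the Appendix. It follows that the conclusion of WNP's theorem also holds under any other notion of random generation in which the contexts recur and confounding beliefs are almost surely absent.

## 5. Conclusion

The consistency of the contextual KG policy follows from the geometric decay of the expected square root of the posterior odds. Randomly generated contexts make every available bid instructive, so the rule that selects among the bids plays no part in the proof. When the contexts are less favorable, confounding beliefs are the only obstruction, and Proposition 1 shows that they can occur. Like WNP's theorem, these results concern a fixed candidate set that contains the truth. They do not address the bootstrap resampling of candidates.

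## Appendix. Proof of Theorem 2

If a confounding belief exists, take it as the prior and break ties in favor of the bids in Definition 2. By (1), the belief never changes, so the policy is not consistent.

Conversely, suppose that there is no confounding belief, and fix a prior and a tie-breaking rule. By (4), each $Z_j^n$ is a nonnegative supermartingale. Doob's convergence theorem states that such a process has a finite limit almost surely. Since

$$
q_i^n=\Big(1+\sum_{j\ne i}(Z_j^n)^2\Big)^{-1},\qquad q_j^n=(Z_j^n)^2\,q_i^n,
$$

the beliefs converge almost surely to some $q^\infty$ with $q_i^\infty>0$. Taking expectations in (4) and telescoping gives

$$
\mathbb E\sum_{n\ge0}Z_j^n\big(1-A_j(b^n,p^n)\big)\le Z_j^0 .
$$

Hence, almost surely, $A_j(b^n,p^n)\to1$ for every rival $j$ with $q_j^\infty>0$.

Fix a sample path on which these limits hold and every context recurs. For a context $b$, choose a subsequence of its arrival times along which $p^n$ converges to some $p\in\mathcal P$. By (2) and the compactness of $\mathcal P$, the KG score is jointly continuous in the belief and the bid. Therefore $p$ maximizes the score at $(q^\infty,b)$. By continuity of $A_j$, we also have $A_j(b,p)=1$ whenever $q_j^\infty>0$, so $p$ is uninstructive for all such rivals.

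This holds for every $b$, so $q^\infty$ would be confounding if $q_i^\infty<1$. Hence $q_i^\infty=1$. ∎

## References

Bastani H, Bayati M, Khosravi K (2021) Mostly exploration-free algorithms for contextual bandits. *Management Science* 67(3):1329–1349.

Easley D, Kiefer NM (1988) Controlling a stochastic process with unknown parameters. *Econometrica* 56(5):1045–1064.

Frazier PI, Powell WB, Dayanik S (2008) A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization* 47(5):2410–2439.

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58(3):570–586.

He X, Powell WB (2016) Optimal learning for stochastic optimization with nonlinear parametric belief models. arXiv:1611.07161.

Kailath T (1967) The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology* 15(1):52–60.

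Kakutani S (1948) On equivalence of infinite product measures. *Annals of Mathematics* 49(1):214–224.

McLennan A (1984) Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control* 7(3):331–347.

Slivkins A, Xu Y, Zuo S (2025) Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Tehrani P, Zhai Y, Zhao Q (2012) Dynamic pricing under finite space demand uncertainty: A multi-armed bandit with dependent arms. arXiv:1206.5345.

Walker S (2004) New approaches to Bayesian consistency. *Annals of Statistics* 32(5):2028–2043.

Wang Y, Nascimento JMD, Powell W (2018) Reinforcement learning for dynamic bidding in truckload markets: An application to large-scale fleet management with advance commitments. arXiv:1802.08976.
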